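\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em} \vspace{1ex}}
\def\real{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Optimal gradient complexity for the entire Pareto front of strongly convex
quadratics using a Galerkin path-following procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\begin{abstract}
We determine how many gradients are needed to find the entire Pareto front of $m$ strongly
convex quadratics to accuracy $\epsilon$. Path-following, with a Galerkin predictor and a
conjugate gradient corrector, is optimal among all randomized first-order algorithms, up to a
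factor that tends to one as $\epsilon\to0$. This holds for every spacing $d$ of the grid of
weights and every order of visiting it. The optimal number of gradients has order
$\min\{1/d,\log(1/\epsilon)\}^{m-1}\log(1/\epsilon)$, and for the whole front of two objectives
we give its leading constant in closed form. For analytic objectives, the whole front costs
$\Theta(\log^m(1/\epsilon))$ calls to a first-order oracle and $\Theta(\log^{m-1}(1/\epsilon))$
calls to a second-order oracle.
\end{abstract}
}

\section{Introduction}

Let $f_1,\ldots,f_m:\real^n\to\real$, with $m\ge2$, be smooth and strongly convex. The Pareto
optimal points of $f=(f_1,\ldots,f_m)$ are the solutions of the scalarized problems
\[
x(\lambda)=\arg\min_{x\in\real^n} f_\lambda(x),\qquad f_\lambda=\sum_{i=1}^m\lambda_if_i,
\]
where $\lambda$ ranges over the simplex $\Lambda_0=\{\lambda\ge0:\sum_i\lambda_i=1\}$. When $1/d$
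is a positive integer, let $\Lambda_d=\Lambda_0\cap d\,\mathbb{Z}^m$ be the grid of spacing $d$. We
also allow $d=0$, with $1/0=\infty$. Finding the Pareto front will mean producing points
$\hat x(\lambda)$ such that
\begin{equation}\label{eq:goal}
\|\nabla f_\lambda(\hat x(\lambda))\|\le\epsilon\qquad\text{for all }\lambda\in\Lambda_d .
\end{equation}
Throughout, $\ell=\log(1/\epsilon)$ and $\nu=m-1$.

Bergou, Diouane and Kungurtsev~\cite{bdk} proposed this task as the natural one for a complexity
analysis of multi-objective optimization. Independent gradient runs cost
$\mathcal{O}(d^{-\nu}\ell)$ iterations. For a Newton path-following procedure they report
$\mathcal{O}(\ell+d^{-\nu}\log\ell)$, and they conclude that path-following is in most cases the
optimal strategy. That conclusion compares two upper bounds. It leaves open whether some other
algorithm does better, and how much of the gain is due to the Hessians.

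Related work on solution paths counts the grid points needed by piecewise constant
approximations~\cite{giesen,ndiaye}, or gives upper bounds on oracle calls~\cite{liu,dong}. In
particular, Dong, Grigas and Gupta~\cite{dong} obtain $\mathcal{O}(\ell^2\log\ell)$ gradient
calls for an analytic path with one parameter. For quadratic objectives, \eqref{eq:goal} is an
affinely parametrized linear system. Its solutions are known to lie within $\epsilon$ of a
subspace of dimension $\mathcal{O}(\ell^{\nu})$, see~\cite{bachmayr,cohen}, and solving one system
per dimension costs $\mathcal{O}(\ell^m)$ matrix--vector products. On the other side, a single
system with condition number $\kappa$ needs $\Omega(\sqrt\kappa\,\ell)$ products. This is classical
for deterministic algorithms~\cite{ny}, and it was recently proved for randomized ones by
Derezi\'nski, Epperly and Meyer~\cite{dem}, see also~\cite{shamir}.

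The question is therefore whether the dimension and the cost of one solve must be multiplied.
Sometimes they need not be: for shifted systems, one Krylov space serves every parameter. Recycling
and tensor methods~\cite{parks,kressner} are designed to share work more generally. A
multiplicative lower bound is known for computing several eigenvectors~\cite{simchowitz}, but we
know of none for parametrized systems.

We answer the question down to the leading constant. Fix $m$ and $\kappa>1$, let the dimension $n$
be unrestricted, and let $\epsilon\to0$.
\begin{itemize}
\item For quadratics, a predictor-corrector method needs in the worst case at most
$1+\mathcal{O}(\ell^{-1/2})$ times as many gradient calls as the best randomized algorithm,
uniformly in $d$. This number is $\Theta(\min\{1/d,\ell\}^{\nu}\,\ell)$
(Theorem~\ref{th:main}).
\item For analytic objectives and $d=0$, the complexity is $\Theta(\ell^m)$ with gradients and
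$\Theta(\ell^{m-1})$ with Hessians (Theorem~\ref{th:newton}).
\item For quadratics and $d=0$, we find the leading constant when $m=2$. For $\kappa\ge m^2$ the
complexity is $\sqrt\kappa\,\ell^m\,(\Theta(\log\kappa/m))^{m-1}$, with absolute constants
(Theorem~\ref{th:const}).
\end{itemize}

Section~\ref{sec:alg} presents the procedure, and Section~\ref{sec:main} proves that it is
optimal. Section~\ref{sec:newton} treats analytic objectives and Newton correctors.
Section~\ref{sec:const} illustrates the main theorem by evaluating its constant, and
Section~\ref{sec:concl} concludes.

\section{Pathfollowing for finding the Pareto front from gradients}\label{sec:alg}

We first work with the following class, in which the strong convexity constant and the initial
gradients have been normalized.

\begin{assumption}\label{asm:quad}
For every $i$, $f_i(x)=\frac12x^\top A_ix-b_i^\top x$, where $A_i$ is symmetric,
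$I\preceq A_i\preceq\kappa I$ and $\|b_i\|\le1$.
\end{assumption}

Let $\mathcal{Q}$ be the set of these problems, in all dimensions. Write
$A(\lambda)=\sum_i\lambda_iA_i$ and $b(\lambda)=\sum_i\lambda_ib_i$. Then
$x(\lambda)=A(\lambda)^{-1}b(\lambda)$ has norm at most one, and
$\|x-x(\lambda)\|\le\|\nabla f_\lambda(x)\|$ for all $x$.

One \emph{call} at a point $x$ returns $f_i(x)$ and $\nabla f_i(x)$ for all $i$. An algorithm knows
$n,m,\kappa,d,\epsilon$. Its calls and its output are arbitrary measurable functions of the earlier
answers and of a random seed. Only calls are counted. We let $N^*(\epsilon,d)$ be the least $q$ for
which some algorithm, making at most $q$ calls, achieves~\eqref{eq:goal} with probability at least
$2/3$ on every problem in $\mathcal{Q}$.

The predictor of~\cite{bdk} follows the tangent at the last solution. Algorithm~\ref{alg} instead
minimizes the new scalarization over the span of all the solutions computed so far. In terms of
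$f_\lambda$, this is at least as good as extrapolation of any order from those solutions. The idea
is standard for sequences of linear systems~\cite{fischer,chan} and in reduced basis
methods~\cite{devore}. Our contribution is its optimality.

\begin{algorithm}[t]
\caption{A Galerkin path-following procedure for the entire Pareto front.}\label{alg}
\textbf{Input:} The set $\Lambda_d$, the bound $\kappa$ and a tolerance $\epsilon\in(0,1)$.

\textbf{Output:} Points $\hat x(\lambda)$ that satisfy~\eqref{eq:goal}.

\smallskip
\textbf{Initialization.} Call the oracle at $0$. Set $\delta=\epsilon e^{-\sqrt\ell}/(4\kappa)$,
$V_0=\{0\}$ and $k=0$.

\textbf{Step 1: Predictor.} Define $\bar x^{(k)}(\lambda)=\arg\min_{x\in V_k}f_\lambda(x)$. If
$\hat x=\bar x^{(k)}$ satisfies~\eqref{eq:goal}, return it. Otherwise select any
$\lambda^{(k)}\in\Lambda_d$ at which it fails.

\textbf{Step 2: Corrector.} Run conjugate gradients on $f_{\lambda^{(k)}}$ from
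$\bar x^{(k)}(\lambda^{(k)})$, up to the first iterate $x^{(k)}$ with
$\|\nabla f_{\lambda^{(k)}}(x^{(k)})\|\le\delta$. Set $V_{k+1}=V_k+\real x^{(k)}$, increase $k$ by
one and return to Step 1.
\end{algorithm}

The first call gives the vectors $b_i$. After it, a call at $v$ gives $A_1v,\ldots,A_mv$. Each
conjugate gradient iteration makes one call, at its search direction. The point $x^{(k)}$ is a
combination of the predictor and these directions, so the products $A_ix^{(k)}$ are known as well.
Hence all the $A_i$ are known on $V_k$, and Step 1 needs no call.

The selection in Step 1 is free. One may walk from neighbor to neighbor, as in~\cite{bdk}, and skip
the weights at which the predictor is already accurate. One may also select the largest residual.
We let $N^{\rm PF}(\epsilon,d)$ be the largest number of calls made by Algorithm~\ref{alg}, over all
problems in $\mathcal{Q}$ and \emph{all} selections.

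\section{Characterizing the Optimal Complexity}\label{sec:main}

The letters $c$ and $C$ denote positive constants that depend only on $m$ and $\kappa$ and may
change from line to line. ``Small $\epsilon$'' means below a threshold of the same kind. Put
\[
\chi=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \alpha=\frac{\kappa+1}2 .
\]

The upper and the lower bound will be expressed through the same quantity. Let
$\vol(x_1,\ldots,x_M)=\|x_1\wedge\cdots\wedge x_M\|$ be the square root of the Gram determinant,
with value one when $M=0$. For $X\subset\real^n$ define
\[
h(X,\delta)=\sup\big\{\log\vol(x_1/\delta,\ldots,x_M/\delta):\ M\ge0,\ x_1,\ldots,x_M\in X\big\},
\]
and let
\[
H_d(\delta)=\sup_{f\in\mathcal{Q}}h(x(\Lambda_d),\delta).
\]
Informally, Algorithm~\ref{alg} removes an amount $\chi$ of this logarithmic volume with each
call, and on suitable problems no algorithm removes more.

\begin{lemma}\label{lem:vol}
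(a) If each point of $X$ is within $\delta$ of a point of $Y$, then $h(X,2\delta)\le h(Y,\delta)$.

(b) If $\delta\le1$, and $X$ lies in the unit ball and within $\delta/2$ of a subspace of dimension
$K$, then $h(X,\delta)\le K\log(2/\delta)$.
\end{lemma}
\begin{proof}
Write $x_j/\delta=y_j/\delta+e_j$ with $y_j\in Y$ and $\|e_j\|\le1$, and expand the wedge product.
Each of the $2^M$ terms has norm at most $e^{h(Y,\delta)}$, which proves (a). For (b), apply (a) to
the orthogonal projection $Y$ of $X$ on the subspace. A family in $Y$ with nonzero volume has at
most $K$ members, each of norm at most one.
\end{proof}

The upper bound holds for each problem separately. As in the analysis of greedy reduced
bases~\cite{devore}, it reads a product of distances as a determinant.

\begin{lemma}\label{lem:upper}
Let Assumption~\ref{asm:quad} hold, and let $\delta$ be the inner tolerance of
Algorithm~\ref{alg}. The algorithm makes at most
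$1+(1+C/\sqrt\ell)\,h(x(\Lambda_d),\delta)/\chi$ calls.
\end{lemma}
\begin{proof}
Let $r_k>\epsilon$ be the gradient norm of the predictor at $\lambda^{(k)}$. The predictor is the
projection of $x(\lambda^{(k)})$ on $V_k$ in the norm defined by $A(\lambda^{(k)})$, so
$r_k\le\kappa\dist(x(\lambda^{(k)}),V_k)$. Since $\|x^{(k)}-x(\lambda^{(k)})\|\le\delta$,
\[
\dist(x^{(k)},V_k)\ge r_k/\kappa-\delta\ge r_k/(2\kappa).
\]
In particular $\dim V_k=k$, and the algorithm stops. Put $t_k=\log(r_k/(4\kappa\delta))$, so that
$t_k\ge\sqrt\ell$. The volume of $x^{(0)},x^{(1)},\ldots$ is the product of the distances above.
Lemma~\ref{lem:vol}(a) therefore gives
\[
\sum_kt_k\le h(\{x^{(0)},x^{(1)},\ldots\},2\delta)\le h(x(\Lambda_d),\delta).
\]
After $j$ conjugate gradient iterations, the gradient norm is at most
$2\sqrt\kappa\,e^{-\chi j}r_k$, see~\cite{greenbaum}. So correction $k$ takes at most
$(t_k+\chi+\log(8\kappa^{3/2}))/\chi\le(1+C/\sqrt\ell)\,t_k/\chi$ calls. Summing over $k$ completes
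the proof.
\end{proof}

We turn to the lower bound. A \emph{$q$-step Krylov space} of $f$ is any space $S_q$ obtained from
\[
S_0=\spn\{b_1,\ldots,b_m\},\qquad S_t=S_{t-1}+\spn\{A_1v_t,\ldots,A_mv_t\},\quad v_t\in S_{t-1}.
\]
The next lemma reduces arbitrary algorithms to such spaces. Simulating a random rotation by
Gaussian vectors is a device from~\cite{chewi}, see also~\cite{shamir}. There it bounds the degree
of the polynomials that an algorithm can form. Here we must also preserve the number of products.

\begin{lemma}\label{lem:krylov}
Let $q=N^*(\epsilon,d)$, let $f\in\mathcal{Q}$, and let $\Gamma\subset\Lambda_d$ be finite. Then $f$
has a $q$-step Krylov space $S_q$ with $\dist(x(\lambda),S_q)\le2\epsilon$ for all
$\lambda\in\Gamma$.
\end{lemma}
\begin{proof}
We may assume $\Gamma\ne\emptyset$. Put $p=q+|\Gamma|$ and $s=10np$. On $\real^{n\times s}$, with the
Frobenius inner product, define
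\[
F_i(X)=\tfrac12\langle X,A_iX\rangle-\langle b_ie_1^\top,X\rangle .
\]
The minimizer of $F_\lambda$ is $x(\lambda)e_1^\top$. Let $U$ be a Haar distributed orthogonal map
of this space, and run an optimal algorithm on $F\circ U\in\mathcal{Q}$.

We generate $U$ during the run, using independent standard Gaussian matrices
$G_1,\ldots,G_p\in\real^{n\times s}$ and further independent randomness. At each moment $U^{-1}$ has
been exposed on a subspace $W$. Given the seed and the past, its restriction to $W^\perp$ is a
uniformly random isometry onto $(U^{-1}W)^\perp$. Initially $W=\spn\{b_ie_1^\top\}_i$.

When the algorithm calls at $v$, we first expose $X=Uv$. Its component in $W$ is already
determined. Its component in $W^\perp$ has known length and, if nonzero, a uniformly distributed
direction. We take for it the direction of the projection on $W^\perp$ of the next unused $G_j$.
Thus
\begin{equation}\label{eq:fresh}
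X\in W+\real G_j .
\end{equation}
We add $X$ to $W$. We then expose $U^{-1}$ on $A_1X,\ldots,A_mX$, and add these to $W$ too. This
determines the answers $F_i(X)$ and $U^{-1}(A_iX-b_ie_1^\top)$. After the last call, we expose
$U\hat x(\lambda)$ for each $\lambda\in\Gamma$ as in~\eqref{eq:fresh}, and add it to $W$.

The rows of $G_1,\ldots,G_p$ span a uniformly random subspace of $\real^s$ of dimension $s/10$. By
Markov's inequality, the projection of $e_1$ on it has squared norm above $3/4$ with probability at
most $2/15$. Hence there is an outcome in which the algorithm succeeds and some unit vector $u$
satisfies $u_1\ge1/2$ and $G_ju=0$ for all $j$.

Fix this outcome, and follow the space $\{Yu:Y\in W\}\subset\real^n$ through the run. It starts as
$S_0$. By~\eqref{eq:fresh}, it already contains $Xu$ when $X$ is added to $W$. Adding $A_iX$ adds
$A_i(Xu)$. So it ends as a $q$-step Krylov space, with $v_t=0$ for unused calls. For
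$\lambda\in\Gamma$ it contains $(U\hat x(\lambda))u$, and
\[
\|(U\hat x(\lambda))u-u_1x(\lambda)\|\le\|U\hat x(\lambda)-x(\lambda)e_1^\top\|_F\le\epsilon .
\]
Dividing by $u_1$ completes the proof.
\end{proof}

The following lemma is the main step. It converts the volume of \emph{any} Pareto set into a lower
bound, by attaching to every coordinate a copy of the classical tridiagonal
chain~\cite{ny,nesterov}. One call acts on all the chains at once, so we cannot simply count how
far each chain has been explored. We show instead that each call multiplies an error matrix by a
contraction with a fixed determinant.

For $0<\theta<(\kappa-1)/2$, let $\mathcal{Q}^\theta\subset\mathcal{Q}$ consist of the problems with
$(1+\theta)I\preceq A_i\preceq(\kappa-\theta)I$. Define $H_d^\theta$ as $H_d$, with
$\mathcal{Q}^\theta$ in place of $\mathcal{Q}$. Define $\chi_\theta$ as $\chi$, with
$(\kappa-\theta)/(1+\theta)$ in place of $\kappa$.

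\begin{lemma}\label{lem:chain}
It holds that $\chi_\theta\,N^*(\epsilon,d)\ge H_d^\theta(6\kappa\epsilon/\theta)$.
\end{lemma}
\begin{proof}
Let $q=N^*(\epsilon,d)$, $f\in\mathcal{Q}^\theta$ and
$\Gamma=\{\lambda^1,\ldots,\lambda^M\}\subset\Lambda_d$. Put
\[
\omega=\frac{\kappa-1-2\theta}4,\qquad \rho=e^{-\chi_\theta},\qquad
\sigma=\alpha-\omega\rho,\qquad \eta=\frac\theta{2\kappa}.
\]
Then $\alpha=\omega(\rho+1/\rho)$ and $0<\sigma<\kappa$. Choose $T\ge q+2$ with
$\rho^T/\sqrt{1-\rho^2}\le\epsilon$.

\emph{The hard problem.} Let $J$ be the tridiagonal matrix, indexed by $0,\ldots,T-1$, with
off-diagonal entries $-\omega$ and diagonal $(\alpha,\ldots,\alpha,\sigma)$. By Gershgorin's
theorem, its spectrum lies in $[1+\theta,\kappa-\theta]$. The vector
$g=(1,\rho,\ldots,\rho^{T-1})$ satisfies $Jg=\sigma e_0$. For $x\in\real^n$ and
$y=(y_0,\ldots,y_{T-1})\in(\real^n)^T$, set
\begin{align*}
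\tilde f_i(x,y)&=f_i(x)+\tfrac12(y-\eta\,g\otimes x)^\top(J\otimes I)(y-\eta\,g\otimes x)\\
&=f_i(x)+\tfrac12y^\top(J\otimes I)y-\eta\sigma\,y_0^\top x+\tfrac12\eta^2\sigma\|x\|^2 .
\end{align*}
The Hessian of the last two terms has norm at most $(\eta+\eta^2)\sigma\le\theta$, so
$\tilde f\in\mathcal{Q}$. The minimizer of $\tilde f_\lambda$ is
$(x(\lambda),\eta\,g\otimes x(\lambda))$. Let $S_0\subset\cdots\subset S_q$ be the spaces that
Lemma~\ref{lem:krylov} provides for $\tilde f$ and $\Gamma$.

\emph{An operator that annihilates the Krylov space.} We pad each $y$ with zeros and view it as a
square-summable sequence of vectors in $\real^n$. Let $(Ly)_j=y_{j+1}$ be the left shift. For a unit
vector $u\in\real^n$, let $\Phi_u$ shift only the component along $u$:
\[
(\Phi_uy)_j=(I-uu^\top)y_j+uu^\top y_{j+1},\qquad j\ge0 .
\]
This is the adjoint of an elementary Blaschke--Potapov factor~\cite{potapov}. It has norm at most
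one and commutes with $L$. We claim that there are unit vectors $u_1,\ldots,u_q$ such that, with
$\Psi_t=\Phi_{u_t}\cdots\Phi_{u_1}$ and $\Psi_0=I$,
\[
(x,y)\in S_t\quad\Longrightarrow\quad \Psi_ty=0\ \text{ and }\ y_j=0\text{ for all }j\ge t .
\]
For $t=0$ we have $y=0$. Assume the claim for $t-1$, and let $v_t=(x,y)\in S_{t-1}$. The second
block of $\nabla^2\tilde f_i\,v_t$ is
\[
w=(J\otimes I)y-\eta\sigma\,e_0\otimes x ,
\]
which is the same for all $i$, and $w_j=0$ for $j\ge t$. The end of the chain has not been reached,
so $Lw=(\alpha L-\omega I-\omega L^2)y$. Since $\Psi_{t-1}$ commutes with $L$ and annihilates $y$,
we obtain $L\Psi_{t-1}w=0$. Thus $\Psi_{t-1}w=(\xi u_t,0,0,\ldots)$ for some scalar $\xi$ and unit
vector $u_t$. This sequence is annihilated by $\Phi_{u_t}$, which proves the claim.

\emph{The determinant.} The operator $\Phi_u$ maps a geometric sequence $(\rho^jx)_{j\ge0}$ to
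$(\rho^jx')_{j\ge0}$, where $x'=(I-(1-\rho)uu^\top)x$. So $\Psi_q$ maps it to $(\rho^jRx)_{j\ge0}$,
where
\[
R=(I-(1-\rho)u_qu_q^\top)\cdots(I-(1-\rho)u_1u_1^\top),\qquad \|R\|\le1,\qquad \det R=\rho^q .
\]
Let $\lambda\in\Gamma$. By Lemma~\ref{lem:krylov} and the choice of $T$, the sequence
$(\eta\rho^jx(\lambda))_{j\ge0}$ is within $3\epsilon$ of the kernel of $\Psi_q$. Hence
$\|Rx(\lambda)\|\le3\epsilon/\eta=6\kappa\epsilon/\theta$.

We may assume $M\le n$, since otherwise the volume below is zero. The matrix $R$ multiplies
$M$-dimensional volumes by at least the product of its $M$ smallest singular values. As
$\|R\|\le1$, this product is at least $\det R$. By Hadamard's inequality,
\[
\rho^q\vol(x(\lambda^1),\ldots,x(\lambda^M))\le\vol(Rx(\lambda^1),\ldots,Rx(\lambda^M))
\le(6\kappa\epsilon/\theta)^M .
\]
Take logarithms, and then the supremum over $f$ and $\Gamma$.
\end{proof}

To compare Lemmas~\ref{lem:upper} and~\ref{lem:chain}, we need the size of $H_d$ and its stability
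under small changes of the tolerance and the spectrum. We start with problems whose Pareto sets
have large volume. Put $\beta=(\kappa-1)/2$.

\begin{lemma}\label{lem:tree}
Given $z_1,\ldots,z_p\in[0,1]$, there are a problem $f\in\mathcal{Q}$ and functions
$a_i=a_i(\lambda_{i+1},\ldots,\lambda_\nu)\in[1,2]$, $1\le i\le\nu$, with the following property.
Let $\lambda^k\in\Lambda_0$, $k\in\{1,\ldots,p\}^\nu$, be such that $\lambda^k_i$ depends only on
$k_i,\ldots,k_\nu$ for each $i\le\nu$. Suppose that, for all $i\le\nu$ and all
$k_{i+1},\ldots,k_\nu$, the $p\times p$ matrix
\begin{equation}\label{eq:block}
\Big(\frac1{1+\beta z_j\lambda_i^k/a_i}\Big)_{k_i,\,j}
\end{equation}
has determinant at least $D$ in absolute value. Then
\[
\log\vol\big((x(\lambda^k)/\epsilon)_k\big)\ge p^\nu(\ell-C\log(2p))+\nu p^{\nu-1}\log D .
\]
\end{lemma}
\begin{proof}
Index the coordinates by the words $w$ over $\{1,\ldots,p\}$ of length at most $\nu$. These are the
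vertices of a rooted tree, whose adjacency matrix $E$ has norm at most $2\sqrt p$. Put
$\tau=\min\{1,\beta/2\}$ and $\zeta=\tau/(2\sqrt p)$, and set
\[
A_i=(1+\tau)I-\zeta E+Z_i,\qquad b_i=e_\emptyset .
\]
Here $Z_m=0$. For $i\le\nu$, the matrix $Z_i$ is diagonal, with entry $\beta z_{w_i}$ at each word
$w$ of length $i$ and zero elsewhere. The spectra lie in $[1,1+2\tau+\beta]\subset[1,\kappa]$.

We solve $A(\lambda)x=e_\emptyset$ by elimination from the leaves. Define
\[
a_\nu=1+\tau,\qquad a_{i-1}=1+\tau-\zeta^2\sum_{j=1}^p\frac1{a_i+\beta z_j\lambda_i}.
\]
Since $\zeta^2p\le\tau$, all these numbers lie in $[1,2]$. We get $x_\emptyset=1/a_0$. For a word
$w$ of length $i$ with parent $w'$, we get $x_w=\zeta x_{w'}/(a_i+\beta z_{w_i}\lambda_i)$. At a
leaf $w$, therefore,
\[
x_w(\lambda^k)=\frac{\zeta^\nu}{a_0\cdots a_\nu}\,B_{k,w},\qquad
B_{k,w}=\prod_{i=1}^\nu\frac1{1+\beta z_{w_i}\lambda^k_i/a_i}.
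\]
We have $B=B_1\cdots B_\nu$, where $B_i$ carries the $i$th factor in row
$(w_1,\ldots,w_{i-1},k_i,\ldots,k_\nu)$ and column $(w_1,\ldots,w_i,k_{i+1},\ldots,k_\nu)$, and is
zero elsewhere. After a permutation, $B_i$ is block diagonal with $p^{\nu-1}$ blocks of the
form~\eqref{eq:block}. So $|\det B|\ge D^{\nu p^{\nu-1}}$. Each prefactor
$\zeta^\nu/(a_0\cdots a_\nu)$ is at least $(2p)^{-C}$, and restricting vectors to the leaves does
not increase their volume.
\end{proof}

\begin{lemma}\label{lem:size}
For small $\epsilon$ and all $d$,
\[
c\min\{1/d,\ell\}^\nu\,\ell\le H_d(\epsilon)\le C\min\{1/d,\ell\}^\nu\,\ell .
\]
\end{lemma}
\begin{proof}
The truncated Neumann series satisfies
\begin{equation}\label{eq:neumann}
P_r(\lambda)=\frac1\kappa\sum_{j<r}\Big(I-\frac{A(\lambda)}\kappa\Big)^jb(\lambda),\qquad
\|P_r(\lambda)-x(\lambda)\|\le e^{-r/\kappa}.
\end{equation}
It is a polynomial of degree at most $r$ in $\lambda_1,\ldots,\lambda_\nu$, so its values span at
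most $(r+1)^\nu$ dimensions. Also, $x(\Lambda_d)$ spans at most $(1+1/d)^\nu$ dimensions.
Lemma~\ref{lem:vol}(b), with $r=\lceil\kappa\log(2/\epsilon)\rceil$, gives the upper bound.

For the lower bound, let $1\le p\le1+1/(\nu d)$. There is a number $\bar d\ge1/(2\nu p)$ with
$(p-1)\bar d\le1/\nu$, which is a multiple of $d$ if $d>0$. In Lemma~\ref{lem:tree}, take $z_j=j/p$
and $\lambda^k_i=(k_i-1)\bar d$ for $i\le\nu$. These weights belong to $\Lambda_d$. Cauchy's
determinant formula reads
\begin{equation}\label{eq:cauchy}
\Big|\det\Big(\frac1{1+s_kz_j}\Big)_{k,j}\Big|
=\frac{\prod_{j<k}|s_k-s_j|\,|z_k-z_j|}{\prod_{j,k}(1+s_kz_j)} .
\end{equation}
In each block~\eqref{eq:block} we have $0\le s_k\le\beta$ and $|s_k-s_j|\ge c|k-j|/p$. Moreover,
$\prod_{j<k}\frac{k-j}p\ge(p!/p^p)^p\ge e^{-p^2}$. So we may take $D=e^{-Cp^2}$, and
$H_d(\epsilon)\ge p^\nu(\ell-C'p)$ for a constant $C'$. It remains to choose
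$p=\lfloor\min\{1+1/(\nu d),\ \ell/(2C')\}\rfloor$.
\end{proof}

\begin{lemma}\label{lem:stable}
For small $\epsilon$, all $d$, all $t\ge1$ and all $0<\theta\le(\kappa-1)/8$,
\[
\text{(a)}\ \ H_d(t\epsilon)\ge\Big(1-\frac{C\log t}\ell\Big)H_d(\epsilon),\qquad
\text{(b)}\ \ H_d^\theta(\epsilon/4)\ge(1-C\sqrt\theta)\,H_d(\epsilon).
\]
\end{lemma}
\begin{proof}
Take $f\in\mathcal{Q}$ and a set $\Gamma\subset\Lambda_d$ of $M$ weights such that
$v=\log\vol((x(\lambda)/\epsilon)_{\lambda\in\Gamma})$ is nonnegative. The supremum of these $v$ is
$H_d(\epsilon)$. By Lemma~\ref{lem:size},
\begin{equation}\label{eq:M}
M\ell\le v+M\ell\le H_d(\epsilon^2)\le CH_d(\epsilon).
\end{equation}
Since $H_d(t\epsilon)\ge v-M\log t$, this proves (a).

For (b), replace each $A_i$ by $(1-s)A_i+s\alpha I$, where $s\in[0,1]$. The new problem lies in
$\mathcal{Q}$, and it lies in $\mathcal{Q}^\theta$ when $s\ge s_0:=2\theta/(\kappa-1)$. Note that
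$s_0\le1/4$. Let $x^s$ be its solution map. Let $P_r^s$ be its polynomial~\eqref{eq:neumann}, with
$r=\lceil\kappa\log(4/\epsilon)\rceil$, so that $\|P^s_r(\lambda)-x^s(\lambda)\|\le\epsilon/4$.

By Lemma~\ref{lem:vol}(a), $h(P^0_r(\Gamma),\epsilon/2)\ge v$. So there is $\Gamma'\subset\Gamma$
for which
\[
G(s)=\vol\big((2P_r^s(\lambda)/\epsilon)_{\lambda\in\Gamma'}\big)^2
\]
satisfies $G(0)\ge e^{2v}$. As a Gram determinant, $G$ is a nonnegative polynomial in $s$ of degree
at most $2Mr$. Chebyshev's bound on the growth of a polynomial outside an interval gives
\[
G(0)\le\Big(\frac{1+\sqrt{s_0}}{1-\sqrt{s_0}}\Big)^{2Mr}\max_{[s_0,1]}G
\le e^{6\sqrt{s_0}Mr}\max_{[s_0,1]}G .
\]
Let $s$ attain this maximum. By Lemma~\ref{lem:vol}(a) again,
\[
H_d^\theta(\epsilon/4)\ge h(x^s(\Gamma),\epsilon/4)\ge h(P^s_r(\Gamma),\epsilon/2)
\ge v-3\sqrt{s_0}\,Mr .
\]
Finally, $Mr\le CH_d(\epsilon)$ by~\eqref{eq:M}.
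\end{proof}

The two bounds now meet, and we obtain our main result.

\begin{theorem}\label{th:main}
Fix $m\ge2$ and $\kappa>1$, and consider the problems of Assumption~\ref{asm:quad}. For small
$\epsilon$ and every spacing $d$, including $d=0$,
\[
N^*(\epsilon,d)\le N^{\rm PF}(\epsilon,d)\le
\Big(1+\frac C{\sqrt{\log(1/\epsilon)}}\Big)N^*(\epsilon,d).
\]
Both numbers equal $(1+\mathcal{O}(\ell^{-1/2}))\,H_d(\epsilon)/\chi$, and both are
\[
\Theta\Big(\min\{1/d,\ \log(1/\epsilon)\}^{m-1}\log(1/\epsilon)\Big).
\]
All constants depend only on $m$ and $\kappa$.
\end{theorem}
\begin{proof}
The first inequality holds by definition. Apply Lemma~\ref{lem:stable}(a) at the inner tolerance
$\delta$, with $t=\epsilon/\delta=4\kappa e^{\sqrt\ell}$. It gives
$H_d(\delta)\le(1+C/\sqrt\ell)H_d(\epsilon)$. Since $H_d(\epsilon)\ge c\ell$,
Lemma~\ref{lem:upper} yields
\[
\chi N^{\rm PF}(\epsilon,d)\le(1+C/\sqrt\ell)\,H_d(\epsilon).
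\]
In the other direction, take $\theta=\ell^{-2}$, so that $\chi_\theta\le(1+C\ell^{-2})\chi$.
Lemma~\ref{lem:chain}, followed by parts (b) and (a) of Lemma~\ref{lem:stable}, gives
\[
\chi_\theta N^*(\epsilon,d)\ge H_d^\theta(6\kappa\ell^2\epsilon)
\ge\Big(1-\frac C\ell\Big)H_d(24\kappa\ell^2\epsilon)
\ge\Big(1-\frac{C\log\ell}\ell\Big)H_d(\epsilon).
\]
The order of growth is given by Lemma~\ref{lem:size}.
\end{proof}

\begin{remark}
There is a transition at $1/d\approx\log(1/\epsilon)$. On coarser grids, solving the scalarized
problems independently is optimal up to a constant factor. On finer grids, the cost of
Algorithm~\ref{alg} remains $\mathcal{O}(\ell^m)$, however many weights are added.
\end{remark}

\section{Newton pathfollowing for analytic objectives}\label{sec:newton}

A \emph{second-order call} also returns all the Hessians $\nabla^2f_i(x)$. One such call identifies
a quadratic problem, so we compare the two oracles on a larger class. Fix $\gamma>0$. In this
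section, constants may also depend on $\gamma$.

\begin{assumption}\label{asm:an}
Each $f_i$ is infinitely differentiable and $\|\nabla f_i(0)\|\le1$. For all $x$,
$I\preceq\nabla^2f_i(x)\preceq\kappa I$ and $\|D^jf_i(x)\|\le j!\,\gamma^j$ for all $j\ge3$.
\end{assumption}

This class contains $\mathcal{Q}$. After scaling, it also contains ridge-regularized logistic
losses with bounded features. We define its complexity in the same way as $N^*$.

\begin{theorem}\label{th:newton}
Let Assumption~\ref{asm:an} hold and let $d=0$. The randomized complexity of~\eqref{eq:goal} is
$\Theta(\ell^m)$ with first-order calls and $\Theta(\ell^{m-1})$ with second-order calls.
Deterministic algorithms attain both orders.
\end{theorem}
\begin{proof}
\emph{Interpolation.} Fix $\lambda^0\in\Lambda_0$ and put $x^0=x(\lambda^0)$. Then $\|x^0\|\le1$ and
$\|\nabla f_i(x^0)\|\le1+\kappa$. Complexification multiplies the norm of a $j$-linear form by at
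most $2^j$. So the Taylor series at $x^0$ extends $\nabla f_i$ holomorphically to the complex ball
of radius $1/(4\gamma)$, with second derivative bounded by $C$. For complex $\lambda$ near
$\lambda^0$, consider the map
\[
z\mapsto z-[\nabla^2f_{\lambda^0}(x^0)]^{-1}\nabla f_\lambda(x^0+z).
\]
Its derivative has norm at most $C(\|z\|+\|\lambda-\lambda^0\|)$, and its value at $0$ has norm at
most $C\|\lambda-\lambda^0\|$. By the contraction principle, $x(\cdot)$ extends holomorphically,
with norm at most $2$, to a complex ball around $\lambda^0$. The radius $\varrho$ of this ball
depends only on $m,\kappa,\gamma$.

Cover $\Lambda_0$ by $\mathcal{O}(1)$ cells
$\{\lambda\in\Lambda_0:\|\lambda-\lambda^0\|\le\varrho/2\}$. By Cauchy's estimates on complex lines,
the Taylor polynomial of degree $r$ is within $2^{1-r}$ of $x(\cdot)$ on a cell. Choose Fekete nodes
of degree $r$ in the cell, that is, nodes that maximize the absolute value of the Vandermonde
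determinant. There are at most $(r+1)^\nu$ of them, and by Cramer's rule their Lagrange polynomials
are bounded by one on the cell. Hence, if $x(\cdot)$ is known to within $2^{-r}$ at the nodes, the
interpolant has error at most
\begin{equation}\label{eq:interp}
5(r+1)^\nu2^{-r}\le2^{-r/2}\qquad(r\ge r_0)
\end{equation}
on the cell, where $r_0$ is a constant. This gives~\eqref{eq:goal} once
$\kappa2^{-r/2}\le\epsilon$, so a degree $r=\mathcal{O}(\ell)$ suffices.

\emph{Upper bounds.} Gradient descent needs $\mathcal{O}(\ell)$ calls at each node, and
$\mathcal{O}(\ell^m)$ in all. With Hessians, we treat degree $r_0$ in this way, and then double the
degree repeatedly. By~\eqref{eq:interp}, the interpolant of degree $r$ predicts the solutions at the
nodes of degree $2r$ to within $2^{-r/2}$. A Newton step turns an error $e$ into at most
$3\gamma^3e^2$. Three steps leave at most $(3\gamma^3)^72^{-4r}$, which is below $2^{-2r}$ if $r_0$
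is large enough. So each node costs three calls, and summing over the degrees gives
$\mathcal{O}(\ell^\nu)$.

\emph{Lower bounds.} The first-order bound follows from Theorem~\ref{th:main}. For second-order
calls, take $n=\nu$, $b_i=e_i$ for $i\le\nu$, $b_m=0$ and $\omega=6\pi\nu\alpha$. For
$a\in\real^{p^\nu}$, let
\[
f_i(x)=\frac\alpha2\|x\|^2+\psi_a(x)-b_i^\top x,\qquad
\psi_a(x)=\sum_{k\in\{1,\ldots,p\}^\nu}a_k\cos(\omega k^\top x).
\]
For every $j\ge1$,
\[
\|D^j\psi_a\|\le\|a\|\,p^{\nu/2}(\omega\nu p)^j\le\|a\|\,p^{\nu/2}e^{\omega\nu p/\gamma}\,j!\,\gamma^j .
\]
Draw $a$ uniformly from the sphere of radius $\varsigma=e^{-Cp}$. With $C$ large enough,
Assumption~\ref{asm:an} holds, $\|\nabla^2\psi_a\|\le(\kappa-1)/2$ and
$\|\nabla\psi_a\|\le1/(3\nu)$.

Let $X=[1/(3\nu\alpha),2/(3\nu\alpha)]^\nu$, which is a period cell of $\psi_a$. For $x\in X$ we
have $\alpha x+\nabla\psi_a(x)\in[0,1/\nu]^\nu$, so $x=x(\lambda)$ for some $\lambda\in\Lambda_0$.
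Suppose that one output satisfies~\eqref{eq:goal} for two points $a$ and $\tilde a$ of the sphere.
Then $\|\nabla\psi_{a-\tilde a}\|\le2\epsilon$ at every $\hat x(\lambda)$, and hence
$\|\nabla\psi_{a-\tilde a}\|\le(\kappa+1)\epsilon$ on $X$. Parseval's identity gives
\begin{equation}\label{eq:sep}
\|a-\tilde a\|\le(\kappa+1)\epsilon .
\end{equation}

Take the largest $p$ with $\varsigma>(\kappa+1)\epsilon$, so that $p\ge c\ell$. Suppose that an
algorithm makes at most $p^\nu/(10m^2)$ calls, and fix its seed. Each call reveals at most $m^2$
linear forms in $a$. We may orthonormalize these forms and add more, until there are exactly
$\lfloor p^\nu/10\rfloor$. Write $a=a'+a''$, where $a'$ is the projection on their span. By rotation
invariance, $\mathbb{E}\|a'\|^2\le\varsigma^2/10$, and given the answers, $a''$ is uniform on a
sphere of the orthogonal complement. With probability at least $4/5$ we have
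$\|a''\|\ge\varsigma/\sqrt2$. In that case, by~\eqref{eq:sep}, the output is correct for at most one
of $a'\pm a''$. So the probability of success is at most $3/5<2/3$.
\end{proof}

\begin{remark}
On this class, Hessians save a factor of order exactly $\log(1/\epsilon)$, as suggested, up to a
$\log\log$ factor, by the comparison in~\cite{bdk}. The optimal Newton method needs a predictor of
growing degree, and it has no $\log\log(1/\epsilon)$ factor.
\end{remark}

\section{Illustration: the leading constant}\label{sec:const}

Theorem~\ref{th:main} reduces the complexity to an extremal problem for volumes, which we now
evaluate for $d=0$. For $a>0$, let
\[
D_p(a)=\max_{y,z\in[0,1]^p}\Big|\det\Big(\frac1{1+ay_kz_j}\Big)_{k,j}\Big| ,\qquad D_0(a)=1.
\]
We use the following case of Bagby's theorem~\cite{bagby}. Let $E$ and $F$ be disjoint nondegenerate
closed intervals of the extended real line. Suppose that their complement in the Riemann sphere is
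conformally equivalent to the annulus $1<|z|<e^\mu$. Then, as $p\to\infty$,
\[
\max_{y\in E^p,\ t\in F^p}\ \sum_{j<k}\log\frac{|y_j-y_k|\,|t_j-t_k|}{|y_j-t_k|\,|y_k-t_j|}
=-(\mu+o(1))\binom p2 .
\]
Take $E=[0,1]$, $F=[-\infty,-1/a]$ and $t_j=-1/(az_j)$. By~\eqref{eq:cauchy}, the sum differs from
the logarithm of the absolute value of our determinant by $\sum_j\log(1+ay_jz_j)=\mathcal{O}(p)$.
The complement of $E\cup F$ is a Teichm\"uller ring, whose modulus is classical~\cite{avv}. We
obtain
\begin{equation}\label{eq:bagby}
\log D_p(a)=-\Big(\frac{\mu(a)}2+o(1)\Big)p^2,\qquad
\mu(a)=\frac{\pi\,\mathsf K\big(1/\sqrt{1+a}\big)}{\mathsf K\big(\sqrt{a/(1+a)}\big)}
\le\frac{\pi^2}{\log(1+a)},
\end{equation}
where $\mathsf K(k)=\int_0^{\pi/2}(1-k^2\sin^2\phi)^{-1/2}d\phi$. The same modulus governs
Zolotarev's problem and the known bounds on the singular values of Cauchy
matrices~\cite{beckermann}.

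\begin{theorem}\label{th:const}
Let Assumption~\ref{asm:quad} hold and let $d=0$.

(a) For $m=2$ and every $\kappa>1$,
\[
\lim_{\epsilon\to0}\frac{N^*(\epsilon,0)}{\log^2(1/\epsilon)}
=\frac{\mathsf K\big(\sqrt{1-\kappa^{-2}}\big)}
{2\pi\,\mathsf K(1/\kappa)\,\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}} .
\]

(b) There are absolute constants $c_1,c_2>0$ such that, for $m\ge2$, $\kappa\ge m^2$ and small
$\epsilon$,
\[
\Big(\frac{c_1\log\kappa}m\Big)^{m-1}\le\frac{N^*(\epsilon,0)}{\sqrt\kappa\,\log^m(1/\epsilon)}
\le\Big(\frac{c_2\log\kappa}m\Big)^{m-1}.
\]
\end{theorem}
\begin{proof}
(a) Put $a=\kappa^2-1$. For $t\in[1/\kappa,\kappa]$ and $\lambda\in\Lambda_0$,
\begin{equation}\label{eq:mobius}
\lambda_1+\lambda_2t=\Big(\lambda_1+\frac{\lambda_2}\kappa\Big)(1+ayz),\qquad
y=\frac{\lambda_2}{\kappa\lambda_1+\lambda_2},\quad z=\frac{\kappa t-1}a ,
\end{equation}
and $y$ and $z$ both range over $[0,1]$. Let $v_p$ be the supremum of
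$\vol(x(\lambda^1),\ldots,x(\lambda^p))$ over all problems and weights.

Given $t_1,\ldots,t_p\in[1/\kappa,\kappa]$, let $A_1$ and $A_2$ be diagonal, with entries
$\max\{1,1/t_j\}$ and $\max\{t_j,1\}$. Let all entries of $b_1=b_2$ equal $p^{-1/2}$.
By~\eqref{eq:mobius}, these problems show that $v_p\ge(\kappa\sqrt p)^{-p}D_p(a)$.

Conversely, for any problem we have $x(\lambda)=x(e_1)+w(\lambda)$, where
\[
w(\lambda)=\lambda_2A(\lambda)^{-1}b,\qquad b=b_2-A_2x(e_1),\qquad \|b\|\le1+\kappa .
\]
The eigenvalues $t_j$ of $A_1^{-1/2}A_2A_1^{-1/2}$ lie in $[1/\kappa,\kappa]$. In an orthonormal
eigenbasis, $A_1^{1/2}w(\lambda)$ has coordinates $\kappa y\,\xi_j/(1+ayz_j)$, where
$\xi=A_1^{-1/2}b$. The Cauchy--Binet formula and $\|A_1^{-1/2}\|\le1$ give
\[
\vol(w(\lambda^1),\ldots,w(\lambda^p))\le(\kappa\|\xi\|)^pD_p(a).
\]
When we expand $\bigwedge_k(x(e_1)+w(\lambda^k))$, the terms that contain $x(e_1)$ twice vanish. So
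$v_p\le C^p(D_p(a)+pD_{p-1}(a))$. By~\eqref{eq:bagby}, $\log v_p=-(\mu(a)/2+o(1))p^2$, and therefore
\[
H_0(\epsilon)=\sup_{p\ge0}\,(p\ell+\log v_p)=(1+o(1))\,\frac{\ell^2}{2\mu(a)} .
\]
Theorem~\ref{th:main} now gives (a).

(b) Since $\kappa\ge4$, we have $2/\sqrt\kappa\le\chi\le3/\sqrt\kappa$. So it suffices to estimate
$H_0(\epsilon)$. For the lower bound, put $a=\beta/(2\nu)\ge\sqrt\kappa/4$, and let $y,z$ attain
$D_p(a)$. In Lemma~\ref{lem:tree}, define $\lambda^k_i=a_iy_{k_i}/(2\nu)$ for $i=\nu,\ldots,1$ in
turn. These components sum to at most one, and every block~\eqref{eq:block} has determinant
$\pm D_p(a)$. With $p=\lfloor\ell/(\nu\mu(a))\rfloor$, the lemma and~\eqref{eq:bagby} give
\[
H_0(\epsilon)\ge\big(\tfrac12-o(1)\big)\,p^\nu\ell
\ge\big(\tfrac12-o(1)\big)\Big(\frac{\log(1+a)}{\pi^2\nu}\Big)^\nu\ell^m ,
\]
and $\log(1+a)\ge\frac18\log\kappa$.

For the upper bound we use Neumann series on a geometric partition of the weights, following the
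method of~\cite{cohen}. Cut $[0,1]$ into $[0,1/(10m\kappa)]$ and intervals whose endpoints have
ratio at most $1.1$. In all, $c_3\log\kappa$ intervals suffice, with $c_3$ absolute. Put
$\xi=\lambda/\max_i\lambda_i$. Group the weights into at most $m(c_3\log\kappa)^\nu$ cells, according
to the first index with $\xi_i=1$ and the intervals that contain the other components.

For two weights $\lambda,\lambda'$ in one cell,
\[
A(\xi)\preceq1.1A(\xi')+0.1I\preceq1.2A(\xi'),\qquad \textstyle\sum_i\xi'_i\le1.2\sum_i\xi_i .
\]
So $A(\lambda)\preceq1.44A(\lambda')$, and the same holds with the weights exchanged. Fix
$\lambda'$. Then $I-A(\lambda')^{-1}A(\lambda)$ has norm at most $1/2$ in the norm defined by
$A(\lambda')$. Hence the polynomial
\[
\sum_{j<r}\big(I-A(\lambda')^{-1}A(\lambda)\big)^jA(\lambda')^{-1}b(\lambda)
\]
is within $\sqrt\kappa\,2^{-r}$ of $x(\lambda)$ on the cell. Its values span at most
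$\binom{r+\nu}\nu$ dimensions. For $r=\lfloor2\ell\rfloor$ and small $\epsilon$, the error is at
most $\epsilon/2$ and the dimension is at most $(3e\ell/\nu)^\nu$. Lemma~\ref{lem:vol}(b), with
$m\le2^\nu$ and $\nu\ge m/2$, completes the proof.
\end{proof}

As $\kappa\to\infty$, the limit in (a) is asymptotic to $\sqrt\kappa\,\log(4\kappa)/(2\pi^2)$. For
$\kappa=100$, the formula gives about $3.0\log^2(1/\epsilon)$ calls for the whole front of two
objectives. The conjugate gradient bound for a single point of it is about
$5.0\log(1/\epsilon)$.

\section{Conclusion}\label{sec:concl}

For strongly convex quadratics, path-following is optimal in a strict sense. With a Galerkin
predictor and a conjugate gradient corrector, it matches the best randomized first-order algorithm
to leading order, for every grid spacing and every order of the weights. The common cost is the
largest logarithmic volume of a Pareto set, divided by the conjugate gradient rate. For analytic
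objectives, Newton correctors save one factor of $\log(1/\epsilon)$, and no second-order algorithm
saves more.

These results count oracle calls in exact arithmetic and in unrestricted dimension. They do not
account for the work in the predictor. We leave open whether $N^*(\epsilon,0)/\ell^m$ has a limit
when $m\ge3$, and what the leading constants are for analytic objectives.

\end{document}
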